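# Risk and cross validation in autoregression with proportionally many lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing sharp asymptotics for regression with dependent samples do not cover the regression of a time series on its own past. We determine the in- and out-of-sample risks of ridge autoregression when the number of lags is proportional to the sample size, for any linear process with finite variance and bounded spectral density. The answer is a deformation of the Szegő–Kolmogorov formula by a universal function, which differs from the prediction of free probability. Below the interpolation threshold, the ridgeless risk is a universal multiple of the optimal linear prediction error. Above it, the risk is a universal multiple of the variance of the series, and interpolation is always worse than predicting zero. Generalized cross validation is inconsistent even for white noise, and we give the exact correction. Finally, we compute the error of successive forecasts along the training trajectory, allowing long memory.

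## I. Introduction

The standard way to forecast a time series is to regress each of $T$ observations on the $N$ preceding ones. The classical theory of the resulting risk, from Akaike's final prediction error [1] to the work of Shibata [2] and Ing and Wei [3], takes $N=o(\sqrt T)$. For independent samples, exact risks are known when $N\propto T$, and generalized cross validation (GCV) estimates them consistently [4,5].

Atanasov, Zavatone-Veth and Pehlevan [6] extended the proportional theory to correlated samples, with forecasting as a main motivation. For Gaussian designs $K^{1/2}Z\Sigma^{1/2}$, they computed the risk by free probability and derived a corrected estimator, CorrGCV. Related work treats non-Gaussian entries [7], rotationally invariant designs [8], short-range dependence [9], and groups of covariates with different dynamics [10]. None of these models contains autoregression. Its design is a Toeplitz matrix built from only $T+N$ numbers, its rows are dependent over a range comparable to $T$, and its labels reappear as covariates.

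Two other lines of work come close. Limiting eigenvalue distributions exist for random Toeplitz and Hankel matrices, their Gram matrices, and sample autocovariance matrices [11–14]. The risk of an autoregression, however, is a function of one boundary column of the resolvent. In signal processing, Broersen and Wensink [15] proposed finite-sample risk formulas on the basis of simulations.

Here we give what are, to our knowledge, the first exact risk asymptotics for autoregression with $N\propto T$. The main device is a pathwise inequality that traps the training loss between ratios of determinants. We then remove the ridge, which requires showing that the fit avoids the rare frequencies at which the design is nearly singular. Several conclusions of the existing theory fail in this setting. GCV and CorrGCV are biased even for white noise, interpolation extracts no signal, and forecasting the continuation of the training series can be harder than forecasting an independent one.

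## II. Setup and notation

Let $\epsilon_t$ be i.i.d. with mean zero and variance one, let $b\in\ell^2(\mathbb Z)$ be real, and set
$$z_t=\sum_k b_k\epsilon_{t-k},\qquad f(\omega)=\Big|\sum_k b_ke^{\mathrm ik\omega}\Big|^2 .$$
Write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h$. The variance of $z_t$ is $\langle f\rangle$. By the Szegő–Kolmogorov formula [16], the best linear predictor from the infinite past has error $\sigma^2=\exp\langle\log f\rangle$.

With $x_t=(z_{t-1},\dots,z_{t-N})$, the estimator $\hat w$ minimizes
$$\frac1T\sum_{t=1}^T(z_t-x_t^\top w)^2+\lambda\|w\|^2 .$$
At $\lambda=0$ we take the minimizer of least norm. The **error filter** is $a=(1,-\hat w)$. We identify a vector $v$ with the polynomial $v(\omega)=\sum_{j\ge0}v_je^{\mathrm ij\omega}$. The in-sample risk, and the risk on an independent copy of the series, are
$$\hat R_{in}=a^\top\Gamma a,\qquad R_{out}=\langle f|a|^2\rangle,\qquad \Gamma_{ij}=\frac1T\sum_{t=1}^Tz_{t-i}z_{t-j}\quad(0\le i,j\le N).$$

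Throughout, the process is fixed and $T\to\infty$ with $N/T\to q\in(0,\infty)$. We write $A\simeq B$ if $A-B\to0$ in probability.

## III. Deterministic equivalences

### A. A universal function

For $0\le x\le q$, a permutation $\pi\in S_k$ and $\alpha\in\mathbb R^k$, put
$$u_0=x,\qquad u_l=u_{l-1}+\alpha_l-\alpha_{\pi(l)},\qquad v_l=u_{l-1}+\alpha_l,$$
and define
$$m_k(q,x)=\sum_{\pi\in S_k}\operatorname{vol}\{\alpha:\ u_l\in[0,q],\ v_l\in[0,1]\text{ for }1\le l\le k\}.\tag{1}$$

**Lemma III.1.** *There are unique probability measures $\mu_q$ and $\nu_q$ on $[0,\infty)$ with moments $m_k(q,0)$ and $q^{-1}\int_0^qm_k(q,x)\,dx$, respectively. Both have mean one and are weakly continuous in $q$. The function*
$$\psi_q(\lambda)=\Big[\int\frac{d\mu_q(x)}{x+\lambda}\Big]^{-1}$$
*satisfies*
$$q\int\log(x+\lambda)\,d\nu_q(x)=\int_0^q\log\psi_r(\lambda)\,dr\tag{2}$$
*and the duality relation*
$$q\log\frac{\psi_q(\lambda)}{\lambda}+\log\frac{\psi_{1/q}(\lambda/q)}{\lambda/q}=q\int\Big[\log\Big(1+\frac x\lambda\Big)+\frac{x}{x+\lambda}\Big]d\nu_q(x).\tag{3}$$

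*Proof.* See Appendix A.1. ∎

For white noise, $\nu_q$ is the limiting eigenvalue law of $\Gamma$, whose existence is known [12], and $\mu_q$ is the limiting spectral measure of $\Gamma$ at lag zero. Free probability would give the Marchenko–Pastur law in place of $\mu_q$. The two differ: for $q\le1$ the third moment of $\mu_q$ is $1+3q+2q^2-\frac23q^3$, against $1+3q+q^2$ (Appendix C).

From the definition and Jensen's inequality,
$$\lambda\le\psi_q(\lambda)\le1+\lambda,\qquad 0\le\lambda\psi_q'(\lambda)/\psi_q(\lambda)\le1.\tag{4}$$
Wherever $f=0$ below, expressions are defined by their limits as $f\downarrow0$. In particular $f\psi_q(\lambda/f)=\lambda$ there.

### B. A Szegő–Kolmogorov formula at finite load

Let $g$ be an even measurable function, bounded above and away from zero. For an interval of times $I$ and an order $M$, define
$$L(I,M;g)=\min_{v_0=1,\ \deg v\le M}\ \frac1T\sum_{t\in I}\Big(\sum_jv_jz_{t-j}\Big)^2+\langle g|v|^2\rangle .$$

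**Theorem III.2.** *If $|I|/T\to\tau>0$ and $M/T\to q>0$, then*
$$L(I,M;g)\simeq\mathcal L(\tau,q;g):=\exp\Big\langle\log\Big[\tau f\,\psi_{q/\tau}\Big(\frac{g}{\tau f}\Big)\Big]\Big\rangle .$$

*Proof.* See Appendix A.2. ∎

As $q\to0$ with $\tau=1$, this becomes the classical value $\exp\langle\log(f+g)\rangle$.

## IV. Predicting an independent test series

### A. Exact risk at positive ridge

Introduce the **frequency-dependent ridge** $\kappa(\omega)=\lambda/f(\omega)$ and the constant
$$P=\exp\langle\log[f\psi_q(\kappa)]\rangle.$$

**Theorem IV.1.** *Let $\lambda>0$. For every bounded even function $h$,*
$$\langle h|a|^2\rangle\simeq\frac P\lambda\Big\langle h\,\frac{\kappa\psi_q'(\kappa)}{\psi_q(\kappa)}\Big\rangle,\qquad \hat R_{in}\simeq P\Big\langle1-\frac{\kappa\psi_q'(\kappa)}{\psi_q(\kappa)}\Big\rangle .$$
*In particular, if $f$ is bounded,*
$$\boxed{R_{out}\simeq\exp\big\langle\log[f\psi_q(\kappa)]\big\rangle\ \Big\langle\frac{\psi_q'(\kappa)}{\psi_q(\kappa)}\Big\rangle.}\tag{5}$$

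*Proof.* Put $L_\eta=L([1,T],N;\lambda+\eta h)$. The filter $a$ attains $L_0$. Using it as a competitor in $L_{\pm\eta}$ gives, for small $\eta>0$,
$$\frac{L_\eta-L_0}{\eta}\le\langle h|a|^2\rangle\le\frac{L_0-L_{-\eta}}{\eta}.$$
Apply Theorem III.2 and let $\eta\downarrow0$. Differentiation under the average is justified by (4). The risks follow by taking $h=1$ in $\hat R_{in}=L_0-\lambda\langle|a|^2\rangle$, and $h=f$. ∎

### B. The ridgeless limit and double descent

The function $\psi_q(\lambda)$ is the limit of $L([1,T],N;\lambda)$ for white noise. It is therefore concave and increasing in $\lambda$, and nonincreasing in $q$. Set
$$\Psi(q)=\psi_q(0+),\qquad\Phi(q)=\psi_q'(0+).$$

**Proposition IV.2.**

*(a) On $(0,1)$, both $\Psi$ and $\Phi$ are positive, finite and continuous.*

*(b) For $r<1$, we have $\Psi(1/r)=0$ and*
$$\Phi(1/r)=\exp\Big(r+\int_0^r\log\frac{\Psi(u)}{\Psi(r)}\,du\Big)\in[e^{r},\infty).\tag{6}$$

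*(c) As $\lambda\downarrow0$, $\lambda\psi_1'(\lambda)/\psi_1(\lambda)\to\frac12$. Moreover, $\Phi(q)\to\infty$ as $q\to1$ from either side.*

**Theorem IV.3.** *Let $f$ be bounded and positive almost everywhere, and let $q\ne1$. On taking $T\to\infty$ and then $\lambda\downarrow0$,*
$$\boxed{(\hat R_{in},R_{out})\to\begin{cases}\big(\sigma^2\Psi(q),\ \sigma^2\Phi(q)\big)&q<1,\\[2pt] \big(0,\ \langle f\rangle\,\Phi(q)\big)&q>1.\end{cases}}$$
*If $z$ is Gaussian and $f$ is positive and Hölder continuous, the same limits hold in probability for the estimator with $\lambda=0$.*

*Proofs.* See Appendix B.4. ∎

The minimum-norm interpolator thus has at least $e^{1/q}$ times the risk of the zero predictor, however predictable the series is. With independent samples it can beat the zero predictor [5]. At $q=1$, part (c) shows that (5) diverges as $\lambda^{-1/2+o(1)}$ when $f$ is bounded above and away from zero.

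### C. Cross validation

Theorems IV.1 and IV.3 give the correction that turns training loss into risk. For $\lambda>0$ and bounded $f$,
$$\boxed{R_{out}\simeq\big(\hat R_{in}+\lambda+\lambda\|\hat w\|^2\big)\Big\langle\frac{\psi_q'}{\psi_q}\Big(\frac\lambda{\hat f}\Big)\Big\rangle.}$$
Here $\hat f\ge0$ is any $L^1$-consistent spectral estimate. This suffices because the integrand is continuous in $\hat f$ and at most $\hat f/\lambda$. The function $\psi_q$ can be tabulated once, by running the regression on simulated white noise.

For least squares with $q<1$, under the last hypothesis of Theorem IV.3, no spectral estimate is needed:
$$R_{out}\simeq\frac{\Phi(q)}{\Psi(q)}\hat R_{in}.$$

**Proposition IV.4.** *As $q\to0$,*
$$\Phi(q)=\sqrt{\frac{1+q}{1-q}}+O(q^4),\qquad\Psi(q)=\sqrt{\frac{1-q}{1+q}}+O(q^4).$$

*Proof.* See Appendix C. ∎

For least squares, GCV equals $\hat R_{in}/(1-N/T)^2$. Its ratio to the true risk therefore tends to $1+q^2+O(q^4)$, and it is inconsistent for all small $q>0$. For white noise the sample correlation matrix is $K=I$, so CorrGCV equals GCV and has the same bias.

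By contrast, Akaike's factor $(1+q)/(1-q)$ is correct through third order, although it fails at second order for independent samples. The two square roots are the proportional limits of the empirical least-squares formulas of [15], which the proposition confirms to the same order.

## V. Testing on the same series

A forecaster usually predicts the next value of the observed series and then refits. Keep $N$ and the unnormalized penalty $T\lambda$ fixed. Let $e_t$ be the error in predicting $z_t$ from the fit to rows $1,\dots,t-1$.

**Theorem V.1.** *For every $f$, bounded or not, and all $\lambda>0$ and $\tau>1$,*
$$\boxed{\frac1T\sum_{T<t\le\tau T}e_t^2\simeq\frac1\lambda\int_1^\tau\mathcal L(q,u;\lambda)\;d_u\mathcal L(u,q;\lambda).}$$
*If $q<1$ and $f>0$ almost everywhere, the right side tends as $\lambda\downarrow0$ to $\sigma^2\int_1^\tau\Phi(u/q)\,d[u\Psi(q/u)]$. For small $q$, with $r=q/u$, this equals*
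$$\sigma^2\int_1^\tau\Big[\Phi(r)+\frac23r^3\Big]du+O(q^4).$$

*Proof.* See Appendix A.3. ∎

The term $\sigma^2\Phi(r)$ is the risk on an independent series, so at small $q$ the continuation of the training series is strictly harder to predict. In the model of [6], correlation with the test point can only lower the risk.

## VI. Conclusion

One universal function determines the risks of high-dimensional autoregression across spectra, innovation laws and ridges. Three limitations remain. We know $\psi_q$ through (1) and not in closed form, and we do not know whether Proposition IV.4 extends to all orders. Formula (5) assumes bounded $f$, although Theorems III.2 and V.1 allow long memory. Finally, we exchange the limits $\lambda\downarrow0$ and $T\to\infty$ only for Gaussian series with positive Hölder spectra.

## Appendix A: Deferred proofs at positive ridge

### 1. Moments and duality

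The counting below follows the method of [11,12]. A product formula like (ii) for symmetric Toeplitz matrices appears in [13].

**Lemma A.1.** *Suppose $\epsilon$ has all moments, $b$ is finitely supported, and $G$ is the Toeplitz matrix of an even trigonometric polynomial $g$.*

*(i) If $z=\epsilon$, then $(\Gamma^k)_{00}\to m_k(q,0)$ in $L^2$.*

*(ii) Any product of $k$ factors $\Gamma$ and $k'$ factors $G$ has normalized trace converging in $L^2$ to $\langle f^kg^{k'}\rangle\,q^{-1}\int_0^qm_k(q,x)\,dx$.*

*Proof.* First take $z=\epsilon$. With $i_0=i_k=i$,
$$(\Gamma^k)_{ii}=T^{-k}\sum_{t_1,\dots,t_k}\ \sum_{i_1,\dots,i_{k-1}}\ \prod_{l=1}^k\epsilon_{\alpha_l}\epsilon_{\beta_l},\qquad\alpha_l=t_l-i_{l-1},\quad\beta_l=t_l-i_l .$$
Given $i$, the pair $(\alpha,\beta)$ determines all indices. It is subject to the range conditions and to the linear constraint $\sum\alpha_l=\sum\beta_l$.

Group terms by the coincidences among the $2k$ values. A pattern with an unrepeated value has mean zero. A pattern with fewer than $k$ distinct values has $O(T^{k-1})$ terms. So does a pairing that matches two $\alpha$'s, since the linear constraint is then nontrivial. What remains is $\beta_l=\alpha_{\pi(l)}$ for some $\pi\in S_k$.

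If $i/T\to x$, these terms give a Riemann sum for (1). Each condition in (1) either holds identically, as it does before the limit, or restricts a nonconstant affine function of $\alpha$. Hence the sums converge, and $m_k$ is continuous on $0\le x\le q$.

Two terms have zero covariance unless they share a value and every value is repeated. If they contain fewer than $2k$ distinct values, there are $O(T^{2k-1})$ choices. If they contain exactly $2k$, a shared value occurs just once in the first term. Its linear constraint is then nontrivial, and there are again $O(T^{2k-1})$ choices. So the variance is $O(1/T)$, uniformly in $i$. This proves (i), and averaging over $i$ gives the limit of the trace.

For (ii), expand each $z$ in the $\epsilon$'s and each $G$ in its diagonals. A fixed choice of shifts moves the range conditions by $O(1)$, which does not affect the limit of the trace. It also changes the constraint to $\sum\alpha_l-\sum\beta_l=J$, where $J$ is the signed sum of the shifts. The surviving pairings require $J=0$. The coefficients of the choices with $J=0$ sum to $\langle f^kg^{k'}\rangle$. ∎

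*Proof of Lemma III.1.* In (1) we have $\alpha\in[-q,1]^k$, so $m_k\le k!(1+q)^k$. Also $m_1=1$. Both moment sequences are limits of moments of measures on $[0,\infty)$, and the bound makes them determinate. This gives existence, uniqueness and continuity.

For intervals $I$ and $J$, define
$$\Delta(I,J)=\log\det\Big[\frac1T\sum_{t\in I}z_{t-i}z_{t-j}+\langle g\,e^{\mathrm i(i-j)\omega}\rangle\Big]_{i,j\in J}.$$
The variational formula for a Schur complement gives
$$\Delta(I,[j,m])-\Delta(I,[j+1,m])=\log L(I-j,\,m-j;\,g).\tag{7}$$

Take $z$ to be independent signs, $g=\lambda$ and $I=[1,T]$. Then $L(I,N;\lambda)=1/[(\Gamma+\lambda)^{-1}]_{00}\simeq\psi_q(\lambda)$ by (i), and $L\in[\lambda,1+\lambda]$. Sum (7) over $j$ with $m=N$ and take expectations. Stationarity, dominated convergence and (ii) give (2).

By (2), the function $F(q,\lambda)=q\int\log(1+x/\lambda)\,d\nu_q$ is $C^1$, with $\partial_qF=\log(\psi_q/\lambda)$. The transpose of a Toeplitz matrix of white noise is another such matrix, with the same nonzero singular values. Hence $F(q,\lambda)=qF(1/q,\lambda/q)$. Differentiating in $q$ and multiplying by $q$ shows that the left side of (3) equals $F-\lambda\partial_\lambda F$, which is the right side. ∎

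### 2. Proof of Theorem III.2

We first show that, if $|I|/T\to\tau$ and $|J|/T\to q$,
$$\frac{\Delta(I,J)}T\simeq q\int\langle\log(\tau fx+g)\rangle\,d\nu_{q/\tau}(x)=\int_0^q\log\mathcal L(\tau,r;g)\,dr.\tag{8}$$
The equality is (2). Under the hypotheses of Lemma A.1 the convergence follows from (ii), since the limit law is determinate and all eigenvalues are at least $c=\inf g$.

In general, approximate $\epsilon$ in $L^2$ by bounded standardized functions of itself, $b$ by finitely supported sequences, and $g$ by Fejér means. Write $\Delta=\log\det(H^\top H+G)$ with $H_{ti}=z_{t-i}/\sqrt T$. The gradients of $\Delta$ in $H$ and $G$ have operator norms at most $2c^{-1/2}$ and $c^{-1}$. Marking the approximations with primes, we get
$$\frac{\mathbb E|\Delta-\Delta'|}T\le\frac C{\sqrt T}\,\mathbb E\big(\|H-H'\|_F+\|G-G'\|_F\big)\le C'\big(\|z_0-z_0'\|_{L^2}+\|g-g'\|_{L^2}\big).$$
The middle expression in (8) is Lipschitz in $f$ and $g$ for the $L^1$ norm. This proves (8).

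Now let $I=[t_1,t_2]$ and $d=\lfloor\delta T\rfloor$, and set $I_-=[t_1+d,t_2]$ and $I_+=[t_1,t_2+d]$. For $0\le j<d$ we have $I_--j\subset I\subset I_+-j$. The loss $L$ increases with the set of rows and decreases with the order. Summing (7) over these $j$ therefore gives
$$\Delta(I_-,[0,M+d])-\Delta(I_-,[d,M+d])\ \le\ d\log L(I,M;g)\ \le\ \Delta(I_+,[0,M])-\Delta(I_+,[d,M]).$$
After division by $d$, the two bounds converge by (8) to
$$\frac1\delta\int_q^{q+\delta}\log\mathcal L(\tau-\delta,r;g)\,dr\qquad\text{and}\qquad\frac1\delta\int_{q-\delta}^q\log\mathcal L(\tau+\delta,r;g)\,dr.$$
By (4) and dominated convergence, $\mathcal L$ is continuous in $(\tau,q)$. Let $\delta\downarrow0$. ∎

### 3. Proof of Theorem V.1

Put $h_t=x_t^\top(\sum_{1\le s<t}x_sx_s^\top+T\lambda)^{-1}x_t$. The standard recursive least-squares identity is
$$L([1,t],N;\lambda)-L([1,t-1],N;\lambda)=\frac{e_t^2}{T(1+h_t)}.$$
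The factor $1+h_t$ is itself an autoregressive loss, with times and lags exchanged:
$$\lambda(1+h_t)=\lambda+\min_c\Big[\frac1T\Big\|x_t-\sum_{1\le s<t}c_sx_s\Big\|^2+\lambda\|c\|^2\Big]=L([t-N,t-1],\,t-1;\,\lambda).$$
For $t\in[t_0,t_0+d]$, the last quantity lies between $L([t_0+d-N,t_0-1],t_0+d;\lambda)$ and $L([t_0-N,t_0+d],t_0-1;\lambda)$.

Split $(T,\tau T]$ into blocks of length $d=\lfloor\delta T\rfloor$. The increments of $L([1,t],N;\lambda)$ are nonnegative, so Theorem III.2 bounds $T^{-1}\sum e_t^2$ asymptotically between two sums. Both tend to the stated Stieltjes integral as $\delta\downarrow0$.

Now let $q<1$ and $\lambda\downarrow0$. By Proposition IV.2 and Dini's theorem, $\mathcal L(q,u;\lambda)/\lambda$ increases to $\Phi(u/q)$ uniformly on $[1,\tau]$. The monotone integrator converges pointwise to $\sigma^2u\Psi(q/u)$. This gives the ridgeless formula.

Finally, Proposition IV.4 and (6) give
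$$\Psi(r)=1-r+\tfrac12r^2-\tfrac12r^3+O(r^4),\qquad\Phi(1/r)=1+r+r^2+\tfrac23r^3+O(r^4).$$
Substitute the second expansion, integrate by parts, and substitute the first. The resulting integrand is $1+r+\frac12r^2+\frac76r^3$, whereas $\Phi(r)=1+r+\frac12r^2+\frac12r^3+O(r^4)$. ∎

## Appendix B: Ridgeless analysis

### 1. Circulant embedding

Relabel the $n=T+N$ observations as $z_0,\dots,z_{n-1}$. Then $\Gamma=H^\top H$, where $H_{ti}=z_{t-i}/\sqrt T$ for $N\le t<n$ and $0\le i\le N$. For $k\in\Omega=\mathbb Z/n\mathbb Z$ and $E\subset\Omega$, put
$$\omega_k=\frac{2\pi k}n,\qquad\zeta_k=\frac1{\sqrt n}\sum_tz_te^{\mathrm it\omega_k},\qquad\|V\|_E^2=\sum_{k\in E}|V(\omega_k)|^2 .$$
For a pair of polynomials, squared norms are added.

The vector $\sqrt THv$ is the circular convolution of $v$ and $z$ with its first $N$ entries removed. Parseval's identity gives
$$T\|Hv\|^2=\min_{\deg p<N}\|v\zeta-p\|_\Omega^2,\qquad n\|v\|^2=\|v\|_\Omega^2.\tag{9}$$
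The optimal $p$ is linear in $v$. After reversing rows and columns, $H^\top$ has the same form with $T-1$ in place of $N$.

Until Appendix B.4 we use the **circular model**. In it, $\zeta_k$ is $\sqrt{f(\omega_k)}$ times the Fourier coefficient of Gaussian white noise, and $f$ is bounded above and away from zero. The $\zeta_k$ are then independent, apart from the relation $\zeta_{-k}=\bar\zeta_k$.

For $q\ne1$, fix $\eta>0$ with $\min(N,T)\le(\frac12-3\eta)n$, and take $n$ large. Constants depend only on $\eta$, the bounds on $f$, and an upper bound on $q$.

We need one interpolation inequality. The construction in its proof is of the type used for restricted Fourier matrices in [17].

**Lemma B.1.** *If $\deg V\le n/2$ and $1\le|E|=m\le n/8$, then $\|V\|_E\le(4m)^m\|V\|_{E^c}$.*

*Proof.* Fix $j\in E$. For $r\in E\setminus\{j\}$, let $\theta_r\in[2\pi/n,\pi]$ be the distance from $\omega_r$ to $\omega_j$, and set $d_r=\min(\lfloor n/4m\rfloor,\lfloor\pi/\theta_r\rfloor)$. Then $d_r\theta_r\in[\pi/4m,\pi]$, so $|1-e^{\mathrm id_r\theta_r}|\ge1/2m$. With $D=\lfloor n/8\rfloor$, define
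$$\varphi(\omega)=\frac1D\sum_{l=1}^De^{\mathrm il(\omega-\omega_j)}\ \prod_{r\in E\setminus\{j\}}\frac{1-e^{\mathrm id_r(\omega-\omega_r)}}{1-e^{\mathrm id_r(\omega_j-\omega_r)}} .$$
This polynomial equals one at $\omega_j$, vanishes on the rest of $E$, and has $\|\varphi\|_\Omega\le4(4m)^{m-1}$. All frequencies of $\varphi V$ lie in $[1,n-1]$, so its sum over the grid is zero. Hence $|V(\omega_j)|\le4(4m)^{m-1}\|V\|_{E^c}$. Sum the squares over $j$. ∎

### 2. Nearly singular frequencies are rare

For an integer $s$, let $\ell=\lceil6s/\eta\rceil$, and let $W_j$ be the set of $k\in\Omega$ within distance $\ell$ of $j$ or $-j$. Put $M=\lfloor(\frac12-\eta)n\rfloor$. Call $j$ **good** if all real polynomials $V,Q$ of degree less than $M$ satisfy
$$\|(V,Q)\|_\Omega^2\le e^{2s}\Big(\|V\zeta-Q\|_{W_j}^2+\|(V,Q)\|_{W_j^c}^2\Big).\tag{10}$$
This event depends only on $(\zeta_k)_{k\in W_j}$. Both sides are Hermitian forms invariant under conjugation of the coefficients, so (10) extends to complex polynomials. Let $\mathcal B$ be the set of $j$ that are not good.

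**Lemma B.2.** *There is $s_0$ such that, for $s_0\le s\le\log n$, we have $\mathbb P(j\in\mathcal B)\le e^{-s^{3/2}}$. Moreover, all $v,p$ of degree at most $(\frac12-3\eta)n$ satisfy*
$$\|(v,p)\|_\Omega^2\le e^{3s}\|v\zeta-p\|_\Omega^2+2\|(v,p)\|_{\mathcal B}^2.\tag{11}$$

*Proof.* We use a net and a small-ball estimate, as is usual for least singular values [18]. Write $W=W_j$, so that $|W|\le Cs$. The event $\max_W|\zeta_k|>s$ has probability at most $Cse^{-cs^2}$, and we discard it.

*Profiles.* If $j\in\mathcal B$, some real pair has $\|(V,Q)\|_\Omega=e^s$ while the bracket in (10) is less than one. Then $\|Q\|_\Omega\le s\|V\|_\Omega+2$, so $\|V\|_\Omega\ge e^s/3s$.

Let $w_k$ be the least of $1,2,4,\dots$ that is at least $|V(\omega_k)|$. This profile equals one off $W$, and it has at most $(2s+2)^{|W|}$ possible values. The set $E=\{k:|V(\omega_k)|>e^{s/2}\}$ is a nonempty subset of $W$, and $\|V\|_{E^c}\le C\sqrt s\,e^{s/2}$. Lemma B.1 forces $|E|\ge cs/\log s$. Therefore
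$$\Lambda:=\sum_k\log w_k\ge cs^2/\log s.\tag{12}$$

*Nets.* Fix a profile satisfying (12). Since $|Q|\le s|V|+1$ on $W$, both $V$ and $Q$ lie in $s^2\mathcal E$, where
$$\mathcal E=\Big\{V\text{ real},\ \deg V<M:\ \sum_k|V(\omega_k)|^2w_k^{-2}\le1\Big\}.$$
Relative to $\|\cdot\|_\Omega$, this ellipsoid has matrix $B=U^*\operatorname{diag}(w^{-2})U$, where $U$ is the $n\times M$ Fourier isometry. We have $B\preceq I$ and $\operatorname{rank}(I-B)\le|W|$. Each row of $U$ has squared norm $M/n$. Applying Jensen's inequality to each eigenvector of $B$ and summing gives $\log\det B\ge-2\Lambda M/n$.

Thus all semi-axes of $\mathcal E$ are at least one, at most $|W|$ exceed one, and their product is at most $e^{\Lambda M/n}$. By volume comparison in the span of the long axes, $3^{|W|}e^{\Lambda M/n}$ balls of radius two cover $\mathcal E$. The pairs $(V,Q)$ consequently fall into at most $9^{|W|}e^{2\Lambda M/n}$ cells, of diameter $4s^2$ in each component.

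*Small balls.* In each cell containing a pair with the given profile, fix one such pair $(V_0,Q_0)$ deterministically. If our pair lies in that cell, then $|V_0\zeta-Q_0|\le1+4s^2(s+1)\le s^4$ on $W$. This confines $\zeta_k$ to a fixed disc of radius $2s^4/w_k$ when $w_k>1$. The bound $|\zeta_k|\le s$ does the same when $w_k=1$.

Each conjugate pair of frequencies carries two real Gaussian coordinates, and each real frequency carries one. The probability of this confinement is therefore at most $(Cs^4)^{|W|}e^{-\Lambda}$. Since $1-2M/n\ge2\eta$, summing over cells and profiles gives $\exp(Cs\log s-cs^2/\log s)$. This proves the probability bound.

*Localization.* Let $D=\lfloor\eta n/2s\rfloor$ and $\varphi(\omega)=(D^{-1}\sum_{0\le l<D}e^{\mathrm il\omega})^{2s}$. Then $\deg\varphi<\eta n$ and $|\varphi|\le\varphi(0)=1$. For $0<|k|\le n/2$ we have $|\varphi(\omega_k)|\le(\ell/3|k|)^{2s}$, so
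$$\sum_{|k|>\ell}|\varphi(\omega_k)|^2\le2\ell\,3^{-4s}\le\tfrac12e^{-2s}.$$
Apply (10) to $\varphi(\cdot-\omega_j)\,(v,p)$, keep only the $j$th term on the left, and sum over good $j$. This gives
$$\|(v,p)\|_{\mathcal B^c}^2\le(4\ell+2)e^{2s}\|v\zeta-p\|_\Omega^2+\tfrac12\|(v,p)\|_\Omega^2,$$
which implies (11). ∎

### 3. Continuity of the ridge path

We treat both regimes as regressions with a tall design $A$. For $q<1$, let $y$ be column zero of $H$ and let $A$ consist of the other columns. For $q>1$, let $A=H^\top$ and let $y$ be the unit vector at lag zero. Put $c_\lambda=(A^\top A+\lambda)^{-1}A^\top y$.

**Lemma B.3.** *There is $\lambda_0>0$ such that $\mathbb E\|c_\lambda-c_{2\lambda}\|^2\le C\lambda$ for $1/2n\le\lambda\le\lambda_0$.*

*Proof.* By (9), each regression amounts to minimizing
$$\mathcal Q(v,p)=\sum_k\mathcal Q_k,\qquad\mathcal Q_k=|v(\omega_k)\zeta_k-p(\omega_k)|^2+\frac{\lambda T}n|v(\omega_k)|^2,$$
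over a deterministic affine space. For $q<1$ the affine condition is $v_0=1$. For $q>1$ the target is absorbed as a fixed offset in $p$. The minimizer $X=(v,p)$ has $\mathbb E\mathcal Q(X)\le CT$.

We first show that $X$ has little mass on $\mathcal B$. Fix $W=W_j$ and let $Z=1+\max_W|\zeta_k|^2$. Let $\mathcal Q^\circ$ and $X^\circ$ be the form and minimizer obtained by setting $\zeta_k=0$ on $W$. Every pair $Y$ satisfies
$$\|Y\|_W^2\le\frac{CZ}\lambda\sum_{k\in W}\mathcal Q_k(Y),\tag{13}$$
and likewise for $\mathcal Q^\circ$.

For $Y=X-X^\circ$, the optimality conditions read $\mathcal Q(X,Y)=\mathcal Q^\circ(X^\circ,Y)=0$. Therefore
$$\mathcal Q(Y)=(\mathcal Q^\circ-\mathcal Q)(X^\circ,Y)\le CZ\|X^\circ\|_W\|Y\|_W .$$
Combining this with (13), and then exchanging the two problems, gives
$$\|X\|_W\le CZ^2\lambda^{-1}\|X^\circ\|_W,\qquad\|X^\circ\|_W\le CZ^2\lambda^{-1}\|X\|_W .$$
The pair $X^\circ$ is independent of $(\zeta_k)_{k\in W}$, which determines $Z$ and the event $j\in\mathcal B$. Hence
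$$\mathbb E\big[1_{j\in\mathcal B}\|X\|_W^2\big]\le C\lambda^{-2}\,\mathbb E[1_{j\in\mathcal B}Z^4]\ \mathbb E\|X^\circ\|_W^2,$$
$$\mathbb E[Z^{-5}]\ \mathbb E\|X^\circ\|_W^2\le C\lambda^{-3}\,\mathbb E\sum_{k\in W}\mathcal Q_k(X).$$
We have $\mathbb EZ^8\le s^C$ and $\mathbb EZ^{-5}\ge s^{-C}$. Use Cauchy–Schwarz and Lemma B.2, and sum over $j$:
$$\frac1n\mathbb E\|X\|_{\mathcal B}^2\le\lambda^{-5}s^Ce^{-s^{3/2}/2}.$$
Choose $s=\lceil\frac19\log(1/\lambda)\rceil$. The right side is then $O(\lambda)$, and the same bound holds for the minimizer at ridge $2\lambda$.

Now apply (11) to the difference of the two minimizers. With $\delta=c_\lambda-c_{2\lambda}$ and $\theta=e^{-3s}$, we obtain
$$\mathbb E\|\delta\|^2\le\theta^{-1}\mathbb E\|A\delta\|^2+C\lambda .$$
Also $\delta=\lambda(A^\top A+\lambda)^{-1}(A^\top A+2\lambda)^{-1}A^\top y$. Splitting the spectrum of $A^\top A$ at $\theta/2$ gives
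$$\theta^{-1}\|A\delta\|^2\le\tfrac12\|\delta\|^2+4\lambda^2\theta^{-3}\|y\|^2 .$$
Since $\theta^{-3}\le C/\lambda$ and $\mathbb E\|y\|^2\le C$, the lemma follows. ∎

### 4. Proofs of the ridgeless results

*Proof of Proposition IV.2.* (a) Take Gaussian white noise, for which the circular model is exact. For $q<1$, Theorem IV.1 gives $1+\|c_\lambda\|^2\simeq\psi_q'(\lambda)$. Pass to the limit in Lemma B.3 and sum the resulting bounds over dyadic ridges. For each $q_1<1$, uniformly in $q\le q_1$ and small $\lambda$,
$$0\le\Phi(q)-\psi_q'(\lambda)\le C\sqrt\lambda,\qquad0\le\psi_q(\lambda)-\Psi(q)\le C\lambda.\tag{14}$$
This gives finiteness and continuity.

For positivity, require $v$ and its optimal $p$ in (9) to vanish on $\mathcal B$. This imposes at most $4|\mathcal B|$ real linear conditions. By (11), $\Gamma$ has at most $4|\mathcal B|$ eigenvalues below $e^{-3s}$. Hence
$$q\,\nu_q([0,e^{-3s}))\le8e^{-s^{3/2}}.$$
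Thus $\log x$ is $\nu_q$-integrable, and (2) gives $\int_0^q\log\Psi>-\infty$ for every $q<1$. Since $\Psi$ is nonincreasing, it is positive on $(0,1)$.

(b) Put $q=r$ in (3), cancel the terms $r\log\lambda$, and let $\lambda\downarrow0$ using (2). The ratio $\psi_{1/r}(\kappa)/\kappa$ tends, as $\kappa\downarrow0$, to the expression in (6). This is finite, so $\Psi(1/r)=0$ and, by concavity, the limit is $\Phi(1/r)$. The lower bound follows from the monotonicity of $\Psi$.

(c) Eigenvalue interlacing gives $\nu_1(\{0\})\le1-q+q\nu_q(\{0\})$ for every $q<1$. So $\nu_1$ has no atom at zero. Differentiating (3) in $\lambda$ at $q=1$ gives
$$2-2\frac{\lambda\psi_1'(\lambda)}{\psi_1(\lambda)}=\int\Big[\frac x{x+\lambda}+\frac{\lambda x}{(x+\lambda)^2}\Big]d\nu_1\longrightarrow1 .$$
It follows that $\psi_1'(\lambda)=\lambda^{-1/2+o(1)}$. Finally, $\Phi(q)\ge\psi_q'(\lambda)$, and $\psi_q'(\lambda)\to\psi_1'(\lambda)$ as $q\to1$ for each $\lambda>0$. ∎

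*Proof of Theorem IV.3.* As $\lambda\downarrow0$, we have $\kappa\to0$ almost everywhere. For $q<1$, $P\to\sigma^2\Psi(q)$ and $\psi_q'(\kappa)/\psi_q(\kappa)$ increases to $\Phi(q)/\Psi(q)$. For $q>1$, $P/\lambda\to\Phi(q)$ and $\kappa\psi_q'(\kappa)/\psi_q(\kappa)\to1$. The first assertion follows from Theorem IV.1 and (4).

For the second, represent $z$ as Gaussian white noise filtered by $\sqrt f$. Build the circular model, marked by tildes, from the same noise. With $F_n$ the Fejér kernel, Hölder continuity gives some $\beta>0$ such that
$$\mathbb E|\zeta_k-\tilde\zeta_k|^2=\big\langle|\sqrt f-\sqrt{f(\omega_k)}|^2\,F_n(\cdot-\omega_k)\big\rangle\le Cn^{-\beta}.$$
The matrices $\tilde H$ and $H-\tilde H$ are submatrices of circulants. Gaussian tail bounds therefore give, with probability tending to one,
$$\|H-\tilde H\|\le n^{-\beta/3},\qquad\|\tilde H\|\le C\sqrt{\log n}.$$

For $s=\lceil2(\log n)^{2/3}\rceil$, the set $\mathcal B$ is empty with probability tending to one. By (11), the least singular value of $\tilde A$ is then at least $n^{-o(1)}$. Consequently $\sup_{\lambda\ge0}\|c_\lambda-\tilde c_\lambda\|\simeq0$ and $\sup_{\lambda\le1/n}\|\tilde c_\lambda-\tilde c_0\|\simeq0$. Summing Lemma B.3 over dyadic ridges gives, for each small fixed $\lambda$,
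$$\|c_\lambda-c_0\|\le\xi_\lambda+o_{\mathbb P}(1),\qquad\mathbb E\xi_\lambda^2\le C\lambda.\tag{15}$$
In particular $\|c_0\|=O_{\mathbb P}(1)$. Optimality also gives
$$\|A(c_\lambda-c_0)\|^2=\|y-Ac_\lambda\|^2-\|y-Ac_0\|^2\le\lambda\|c_0\|^2.\tag{16}$$

For $q<1$ we have $\hat w=c_\lambda$. Since $f$ is bounded, (15) and (16) allow us to exchange the limits in both risks.

For $q>1$, the residual is $y-Ac_\lambda=\lambda(\Gamma+\lambda)^{-1}y$, and $a$ is this residual divided by its entry at lag zero. That entry converges to $\lambda/P$, which tends to $1/\Phi(q)>0$ as $\lambda\downarrow0$. So (16) allows us to exchange the limits in $R_{out}$. At $\lambda=0$ the residual lies in $\ker H$, so $\hat R_{in}=0$ with probability tending to one. ∎

## Appendix C: Expansion at small load

We prove Proposition IV.4. A fixed point of $\pi$ contributes a factor of one to (1) and can be deleted. The central moment $c_k=\int(x-1)^kd\mu_q$ is therefore the sum (1), at $x=0$, over permutations without fixed points.

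In each cycle of $\pi$, change variables to one common offset and the steps $u_l-u_{l-1}$, which sum to zero over the cycle. This change has unit Jacobian. Since $v_{\pi(l)}-v_l=u_{\pi(l)-1}-u_l$, integrating out the offset gives the positive part of one minus the range of the $v_l$ on that cycle. This factor is $1+O(q)$.

A permutation with $j$ cycles thus contributes $q^{k-j}(V+O(q))$. Here $V$ is the volume of walks in $[0,1]$, started at zero, whose steps sum to zero on each cycle. In particular $c_k=O(q^{\lceil k/2\rceil})$. If the cycles form a noncrossing partition, then $V=1$.

**Orders two and three.** We have $c_2=q$. For $q\le1$, the two 3-cycles contribute $q^2$ and $\int_{[0,q]^2}(1-\max(u_1,u_2))$. Hence $c_3=2q^2-\frac23q^3$.

**Order four.** The two noncrossing pairings give $q^2$ each, and the six 4-cycles give $q^3+O(q^4)$ each. The crossing pairing gives
$$\int_{u_1,u_3\ge0,\ u_1+u_3\le q}(1-u_1)(1-u_3)=\tfrac12q^2-\tfrac13q^3+O(q^4).$$
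Hence $c_4=\frac52q^2+\frac{17}3q^3+O(q^4)$.

**Order five.** Each partition into a pair and a triple comes from two permutations. Five of these partitions are noncrossing. The pairs $\{1,3\},\{3,5\},\{1,4\},\{2,5\}$ have $V=\frac12$, and the pair $\{2,4\}$ has $V=\frac23$. Hence $c_5=\frac{46}3q^3+O(q^4)$.

**Order six.** Only the fifteen pairings matter. We write them as words.

| Pairings | $V$ |
|---|---|
| five noncrossing | $1$ |
| aabcbc, ababcc, abbcac, abccab, abaccb | $1/2$ |
| abcbca | $2/3$ |
| abacbc, abcabc, abcacb, abcbac | $1/3$ |

For example, the walk abacbc visits $a,\ a+b,\ b,\ b+c,\ c$, so $V=\int_0^1(1-b)^2db$. Summing gives $c_6=\frac{19}2q^3+O(q^4)$.

Now set $\lambda=q^8$ and $j\in\{1,2\}$. The region $x<\frac12$ has $\mu_q$-mass at most $2^{40}c_{40}=O(q^{20})$, so it contributes $O(q^4)$ to $\int(x+\lambda)^{-j}d\mu_q$. On $x\ge\frac12$, the integrand equals the degree-seven Taylor polynomial of $x^{-j}$ at one, up to $O(\lambda+(x-1)^8)$. Therefore
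$$\int\frac{d\mu_q}{x+\lambda}=1+q+\tfrac12q^2+\tfrac12q^3+O(q^4),\qquad\int\frac{d\mu_q}{(x+\lambda)^2}=1+3q+\tfrac92q^2+\tfrac{11}2q^3+O(q^4).$$
These equal $\rho+O(q^4)$ and $\rho^3+O(q^4)$, where $\rho=\sqrt{(1+q)/(1-q)}$. Thus $\psi_q(\lambda)=\rho^{-1}+O(q^4)$ and $\psi_q'(\lambda)=\rho+O(q^4)$. The proposition follows from (14). ∎
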